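# The Price of Efficient Planning in Combinatorial Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the $Q$-functions of all policies are within $\epsilon$ of a $d$-dimensional linear class, a planner that can enumerate the actions loses about $\epsilon\sqrt d$ per step. For combinatorial action spaces, the known efficient planners lose $\epsilon d$ in the worst case. We determine what efficiency costs. For every class of action sets closed under affine maps and unions, the best loss of an efficient planner is $\epsilon\sqrt{\alpha d}$ up to logarithms, where $\alpha$ is the best polynomial-time approximation ratio for the *uncertainty check*. We then show that $\alpha=\tilde O(\sqrt d)$ whenever the action set has a linear programming formulation of polynomial size. This gives loss $\epsilon d^{3/4}$ for coordination graphs of bounded treewidth, paths, assignments and spanning trees. Under the randomized Exponential Time Hypothesis, the exponent $3/4$ is optimal for each of these classes.

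## 1 INTRODUCTION

In many applications of reinforcement learning, an action is a combinatorial object: a route, an assignment of jobs, or the joint decision of a team. Such actions cannot be enumerated, but a linear function can often be maximized over them in polynomial time. This makes linear function approximation attractive.

Linear models are rarely exact, so it matters how much a planner amplifies their error $\epsilon$. If computation is free, the optimal amplification with polynomially many simulator queries is $\sqrt d$, up to logarithms (Lattimore et al., 2020; Weisz et al., 2022). With local access to the simulator, the planners that attain this rate use an *uncertainty check*, which searches for the action whose feature is least covered by the data. The check maximizes a convex quadratic function and is intractable in general.

Tkachuk et al. (2023) replaced the check by an approximation, EGSS, that needs only linear maximization. The amplification then rises from $\sqrt d$ to $d$. Their work leaves two questions. Could a different kind of planner avoid the uncertainty check? And for the action sets that occur in applications, how much must an efficient planner lose?

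| Result | Action sets | Sub-optimality | Computation |
|---|---|---|---|
| CAPI (Weisz et al., 2022) | any | $\epsilon\sqrt d/(1-\gamma)$ | enumerates the actions |
| LSPI-EGSS (Tkachuk et al., 2023) | greedy oracle | $\epsilon d/(1-\gamma)^2$ | polynomial |
| Politex-EGSS/DAV (same work) | additive, $m$ agents | $\epsilon\min\{d,m\sqrt d\}/(1-\gamma)$ | polynomial |
| **Corollary 4** | any LP formulation | $\epsilon d^{3/4}/(1-\gamma)$ | polynomial |
| **Theorem 5(a)** | each class in Example 1 | $\epsilon d^{3/4-\nu}/(1-\gamma)$ | impossible for efficient planners |

*Table 1: Sub-optimality up to logarithmic factors, with discount $\gamma$. The last row holds for every $\nu>0$ under the randomized Exponential Time Hypothesis. Efficient planners are defined in Section 3.*

**Contributions.** We answer both questions.

1. Planning and the uncertainty check are computationally equivalent. Any efficient planner, however it works, can be turned into a check of matching quality (Theorems 1 and 2).
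2. For every action set with a linear programming formulation in $N$ variables, the check can be approximated within $O(\sqrt{d\log N})$, compared with $d$ for EGSS (Theorem 3). The resulting amplification is $\tilde O(d^{3/4})$. This covers the action structure of factored multi-agent MDPs, a setting that Tkachuk et al. proposed for future work.
3. The exponent $3/4$ is optimal under a worst-case complexity assumption, even in MDPs with one state (Theorem 5).

## 2 RELATED WORK

Du et al. (2020) and Lattimore et al. (2020) showed that amplification of order $\sqrt d$ is unavoidable for statistical reasons. Their instances hide a linear reward by rounding its small values to zero, and we reuse this device. Yin et al. (2022) gave a core-set planner with local access and analyzed it through virtual policies. Weisz et al. (2022) introduced a cautious policy update that achieves the optimal dependence of the error on the horizon. Our Algorithm 1 combines these ideas with the approximate checks of Tkachuk et al. (2023), and we claim no novelty for its design.

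For a convex body given by an oracle, the squared Euclidean radius can be approximated within a factor of about $d/\log d$ and no better (Brieden et al., 2001). Semidefinite programming does much better for cubes (Nesterov, 1998) and for intersections of concentric ellipsoids (Nemirovski et al., 1999). Bhattiprolu et al. (2021) give a general framework for such problems. Two ingredients of our check appear elsewhere: using data vectors as search directions, as in sparse PCA (Chan et al., 2016), and the slack factorization of Yannakakis (1991). We are not aware of an earlier $\tilde O(\sqrt d)$ ratio for projections of general explicit polytopes.

In linear bandits, Zhang et al. (2025) note that implementing optimism is NP-hard on some action sets. Hardness of one algorithmic step need not make the learning problem hard. Indeed, without misspecification, a linear optimization oracle suffices for minimax regret (Gopalan, 2026). Theorem 2 shows that with misspecification the quadratic problem cannot be bypassed.

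Our reduction from 3SAT uses standard arithmetization (Babai et al., 1991; Ben-Sasson and Sudan, 2008) and the consistency graph of Raz and Safra (1997). The closest results on agreement with nearly optimal soundness are those of Dinur and Manurangsi (2018), who also use a subexponential reduction, and Minzer and Zheng (2023). We prove the version that we need directly.

## 3 PRELIMINARIES

Consider an MDP with state space $\mathcal S$, finite action space $\mathcal A$, rewards in $[0,1]$, discount $\gamma\in[0,1)$ and initial state $\rho$. We write $V_\pi,Q_\pi$ for the value functions of a stationary policy $\pi$. We fix a deterministic optimal policy $\pi^*$, with value $V^*$. Under *local access*, the planner may query the simulator with any action, at $\rho$ or at a state returned earlier. The feature map is $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm. The planner knows $\gamma$, $\epsilon\in(0,1]$ and $b\ge1$.

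**Assumption 1 (Linear $Q_\pi$-realizability).** Every policy $\pi$ has a vector $w_\pi$ with $\|w_\pi\|\le b$ and $|Q_\pi(s,a)-w_\pi^\top\phi(s,a)|\le\epsilon$ for all $s,a$.

**Assumption 2 (Bounded features).** $\|\phi(s,a)\|\le1$ for all $s,a$.

With each state $s$, the planner receives a *description* of the actions and their rational features $\phi(s,\cdot)$. An *action class* is a set of descriptions that supports three operations in deterministic polynomial time:

- evaluating the feature of an action;
- computing a *greedy action*, which maximizes $w^\top\phi(s,\cdot)$ for a given $w$;
- producing a description of the same actions after a rational affine map of the features.

The class is *closed under unions* if the disjoint union of a list of described action sets of equal dimension can also be described in polynomial time. We let $\ell\ge d$ be a known bound on the bit length of descriptions, rewards and numerical inputs. The notation $\tilde O$ hides factors polynomial in the logarithms of $\ell$, $b$, $1/\epsilon$, $1/(1-\gamma)$ and the inverse failure probability.

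A planner is *polynomial-time* if it runs, and its output policy can be sampled, in time $\mathrm{poly}(\ell,\frac1\epsilon,\frac1{1-\gamma},\log b)$. It is *efficient* if in addition it makes $\mathrm{poly}(d,\frac1\epsilon,\frac1{1-\gamma},\log b,\log\ell)$ queries. All planners in Table 1 have query bounds of this form. A planner has *amplification* $\Lambda$ if, under Assumptions 1 and 2, its output $\hat\pi$ satisfies
$$V^*(\rho)-V_{\hat\pi}(\rho)\le\frac{\Lambda\epsilon}{1-\gamma}$$
with probability at least $2/3$.

An *$\alpha$-check* is a randomized polynomial-time algorithm with the following guarantee. Given a description with features $y(a)$, it returns an action $\hat a$ such that, with probability at least $2/3$,
$$\max_a\|y(a)\|^2\le\alpha\|y(\hat a)\|^2 .$$
Repeating the check and keeping the longest feature makes the failure probability exponentially small. EGSS is a $d$-check for every action class.

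**Assumption 3 (LP formulation).** From each description one can compute, in polynomial time, rational matrices $E,M$ and a rational vector $f$ such that
$$P=\{x\in\mathbb R^N:\ x\ge0,\ Ex=f\}$$
is nonempty and bounded, and the convex hull of the features is $\{Mx:x\in P\}$.

**Example 1.** Assumption 3 holds in the following cases.

- *Additive features* $\phi(s,a)=\sum_{i=1}^m\phi_i(s,a_i)$. Here $P$ is a product of simplices.
- *Coordination graphs* (Guestrin et al., 2001), where $\phi$ is a sum of terms that each depend on a few agents, and the interaction graph has bounded treewidth. Here $P$ is the set of consistent marginals on a junction tree (Wainwright and Jordan, 2008).
- *Paths* in acyclic multigraphs, *assignments* of jobs to distinct machines, and *spanning trees* of multigraphs (Martin, 1991), with features affine in the incidence vector.

Disjoint unions preserve Assumption 3 (Balas, 1998).

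## 4 PLANNING IS EQUIVALENT TO THE UNCERTAINTY CHECK

### 4.1 From a Check to a Planner

Algorithm 1 maintains a core set $\mathcal C$ of state-action pairs and restarts policy iteration whenever this set grows. Its parameters $\lambda,\eta,H,n_0$ are given in Appendix A.

> **Algorithm 1: Policy iteration with an $\alpha$-check**
>
> 1. Set $\mathcal C=\emptyset$.
> 2. Set $V=\lambda I+\sum_{(s,a)\in\mathcal C}\phi(s,a)\phi(s,a)^\top$. Let $\pi_0$ be greedy for $w=0$. Call TEST$(\rho)$.
> 3. For $k=0,\dots,H$:
>    - For each $(s,a)\in\mathcal C$, let $\hat q(s,a)$ be the mean discounted return of $n_0$ rollouts of length $H$ that start with $(s,a)$ and then follow $\pi_k$. Call TEST at every state reached.
>    - Set $w_k=V^{-1}\sum_{(s,a)\in\mathcal C}\phi(s,a)\hat q(s,a)$.
>    - Define $\pi_{k+1}(s)$ as the greedy action $a$ for $w_k$ if $w_k^\top(\phi(s,a)-\phi(s,\pi_k(s)))>2\eta$, and as $\pi_k(s)$ otherwise.
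> 4. Return $\pi_H$.
>
> TEST$(s)$: Take a rational $d\times d$ matrix $L$ with $\frac12V^{-1}\preceq LL^\top\preceq V^{-1}$, and run the check on the features $L^\top\phi(s,\cdot)$. If its output satisfies $\|\phi(s,\hat a)\|^2_{V^{-1}}>1$, add $(s,\hat a)$ to $\mathcal C$ and go to step 2.

**Theorem 1 (A check yields a planner).** Suppose that Assumptions 1 and 2 hold and that the action class has an $\alpha$-check. Then Algorithm 1 is efficient and makes $\tilde O\big(d^2\epsilon^{-2}(1-\gamma)^{-4}\big)$ queries. With probability at least $1-\delta$,
$$V^*(\rho)-V_{\pi_H}(\rho)=\tilde O\Big(\frac{\epsilon\sqrt{\alpha d}}{1-\gamma}\Big).$$

### 4.2 From a Planner to a Check

**Theorem 2 (A planner yields a check).** Let $1\le\beta(d)\le\sqrt d$. If an action class is closed under unions and has an efficient planner with amplification $\tilde O(\beta(d)\sqrt d)$, then it has an $\tilde O(\beta(d+1)^2)$-check. The planner is only needed on one-state MDPs with one fixed rational discount.

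For such classes, Algorithm 1 with the best available check is therefore optimal among all efficient planners, up to logarithms.

The proof is in Appendix B. We give the planner the union of many randomly transformed copies of the action set and answer every query with the same reward. Each copy of the longest feature could be hiding a large reward, and the planner has to rule this out. A short feature tests fewer than $d$ copies, and there are too many copies to test in this way. So the planner must produce a long feature.

## 5 ACTION SETS WITH AN LP FORMULATION

### 5.1 The Uncertainty Check

Write $y(a)$ for the features given to the check. To *probe* a direction $p$ means to compute the greedy actions for $p$ and $-p$. EGSS probes the coordinate directions. We instead compute directions from the formulation.

The matrix $M$ is not unique. For any matrix $Y$ of suitable size, let $v_1,\dots,v_N$ be the columns of $M-YE$, and let $v_0=Yf$. Then
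$$Mx=v_0+\sum_{i=1}^Nx_iv_i\qquad\text{for all }x\in P. \tag{1}$$
We choose $Y$ to minimize the largest total length of such a decomposition,
$$S(Y)=\max_{x\in P}\sum_{i=1}^Nx_i\|v_i\| ,$$
which is a convex function of $Y$. If $S(Y)$ is small, any long feature is correlated with some $v_i$, so probing $v_i$ finds a fairly long feature. If $S(Y)$ is large for every $Y$, we show that random probes find one.

> **Algorithm 2: UNCERTAINTYCHECK-LP**
>
> 1. Probe $4d$ independent uniform vectors in $\{\pm1\}^d$. Let $\hat R_0$ be the largest feature norm found. If $\hat R_0=0$, return any action.
> 2. Compute a matrix $Y$ that minimizes $S$ up to additive error $\hat R_0$, among matrices with entries bounded by $2^{\mathrm{poly}(\ell)}$.
> 3. Probe $v_0,v_1,\dots,v_N$.
> 4. Return the action with the longest feature among all those found.

**Theorem 3 (LP check).** Under Assumption 3, Algorithm 2 is an $\alpha$-check with $\alpha=11\sqrt{d\ln(2eN)}$.

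The proof is in Appendix C. Combined with Theorem 1, it gives the upper bound in Table 1.

**Corollary 4 (Sub-optimality).** Under Assumptions 1–3, Algorithms 1 and 2 form an efficient planner that, with probability at least $1-\delta$, achieves
$$V^*(\rho)-V_{\pi_H}(\rho)=\tilde O\Big(\frac{\epsilon\, d^{3/4}}{1-\gamma}\Big).$$

Compared with LSPI-EGSS, the query bound is the same and the sub-optimality is smaller by a factor $d^{1/4}/(1-\gamma)$, up to logarithms. The number of agents enters the error only through logarithms.

### 5.2 A Matching Lower Bound

We use the randomized Exponential Time Hypothesis (ETH) in the following form: no bounded-error randomized algorithm decides 3SAT formulas with $n$ clauses in time $2^{o(n)}$ (see Impagliazzo et al., 2001).

**Theorem 5 (Lower bound).** Assume randomized ETH. Fix $\nu>0$ and a rational $\gamma\in[0,1)$. On one-state MDPs with deterministic rewards and additive features:

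(a) no efficient planner has amplification $\tilde O(d^{3/4-\nu})$;

(b) no polynomial-time planner has amplification $\tilde O(d^{2/3-\nu})$, even if its queries are limited only by its running time.

The theorem applies to every class in Example 1. An additive instance is a coordination graph without edges. It is also the set of paths, or of spanning trees, in a chain of bundles of parallel edges. Finally, it is an assignment problem in which each job has its own machines.

The proof is in Appendix D. In the hard instances, the number of actions per agent may be superpolynomial in $d$, although its logarithm is at most $d^{\nu}$. The planner is allowed time polynomial in this number.

## 6 CONCLUSION

For action classes closed under unions, the approximability of the uncertainty check determines the error of efficient planning. For action sets with an LP formulation, the optimal amplification exponent is $3/4$ under randomized ETH. This lies strictly between the statistical exponent $1/2$ and the exponent $1$ of EGSS.

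Two questions remain. If the number of queries may grow polynomially with the size of the formulation, our bounds place the exponent in $[2/3,3/4]$ but do not determine it. We also do not know whether Theorem 3 extends to semidefinite formulations.

## References

L. Babai, L. Fortnow, L. Levin and M. Szegedy. Checking computations in polylogarithmic time. *STOC*, 1991.

E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 1998.

E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 2008.

V. Bhattiprolu, E. Lee and A. Naor. A framework for quadratic form maximization over convex sets through nonconvex relaxations. *STOC*, 2021.

A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.

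S. O. Chan, D. Papailiopoulos and A. Rubinstein. On the approximability of sparse PCA. *COLT*, 2016.

I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. *ITCS*, 2018.

S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2026.

C. Guestrin, D. Koller and R. Parr. Multiagent planning with factored MDPs. *NeurIPS*, 2001.

R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.

T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

R. K. Martin. Using separation algorithms to generate mixed integer model reformulations. *Operations Research Letters*, 1991.

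D. Minzer and K. Zheng. Approaching the soundness barrier: a near optimal analysis of the cube versus cube test. *SODA*, 2023.

A. Nemirovski, C. Roos and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming*, 1999.

Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 1998.

R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*, 1997.

V. Tkachuk, S. A. Bakhtiari, J. Kirschner, M. Jusup, I. Bogunovic and C. Szepesvári. Efficient planning in combinatorial action spaces with applications to cooperative multi-agent reinforcement learning. *AISTATS*, 2023.

M. Wainwright and M. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 2008.

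G. Weisz, A. György, T. Kozuno and C. Szepesvári. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. *NeurIPS*, 2022.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 1991.

D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić and C. Szepesvári. Efficient local planning with linear function approximation. *ALT*, 2022.

R. Zhang, H. Hadiji and R. Combes. Tractable instances of bilinear maximization: implementing LinUCB on ellipsoids. arXiv:2511.07504, 2025.

## A PROOF OF THEOREM 1

Set
$$\lambda=\frac{\epsilon^2}{b^2},\qquad C=\Big\lceil2d\log_2\frac2\lambda\Big\rceil,\qquad \eta=6\epsilon\big\lceil\sqrt{\alpha C}\big\rceil,$$
$$H=\Big\lceil\frac1{1-\gamma}\ln\frac2{\epsilon(1-\gamma)}\Big\rceil,\qquad n_0=\Big\lceil\frac{2\ln(8(C+1)^2(H+1)/\delta)}{\epsilon^2(1-\gamma)^2}\Big\rceil .$$

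**Size of the core set.** Each addition to $\mathcal C$ at least doubles $\det V$. Put $u=|\mathcal C|/d$. Bounding the determinant by the trace gives $2^u\le1+u/\lambda\le2^{1+u/2}/\lambda$, so $|\mathcal C|\le C$. Hence there are at most $C+1$ passes through steps 2–3, and at most $(C+1)C(H+1)n_0H$ queries.

The matrix $L$ is obtained from an exact $LDL^\top$ factorization by rounding the square roots of the diagonal. Evaluating $\pi_k$ takes $k+1$ greedy calls. So the planner is efficient.

**Policy evaluation.** Repeat each check often enough that all checks succeed with probability $1-\delta/2$. Within a pass, define
$$\mathcal G=\{s:\ \max_a\|\phi(s,a)\|^2_{V^{-1}}\le2\alpha\}.$$
When the checks succeed, every state that passes TEST lies in $\mathcal G$. Let $\tilde\pi_k$ equal $\pi_k$ on $\mathcal G$ and $\pi^*$ elsewhere.

Condition on the history before an estimate $\hat q(s,a)$ is started. Couple $n_0$ full rollouts of $\pi_k$ with $n_0$ full rollouts of $\tilde\pi_k$, so that they agree until they leave $\mathcal G$. Truncation at length $H$ causes bias at most $\epsilon/2$. By Hoeffding's inequality and a union bound, with probability $1-\delta/2$ all these averages are within $\epsilon$ of their respective $Q$-values. In the final pass no rollout leaves $\mathcal G$, so $\hat q(s,a)$ equals both averages.

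Fix $\pi\in\{\pi_k,\tilde\pi_k\}$ in the final pass, and let $\Phi$ be the matrix of core features. Then $\hat q=\Phi w_\pi+e$ with $\|e\|_\infty\le2\epsilon$. For $s\in\mathcal G$ and $\phi=\phi(s,a)$,
$$|\phi^\top(w_k-w_\pi)|=|\phi^\top V^{-1}(\Phi^\top e-\lambda w_\pi)|\le\|\phi\|_{V^{-1}}\big(\|e\|+\sqrt\lambda\, b\big)\le\sqrt{2\alpha}\,\big(2\epsilon\sqrt C+\epsilon\big).$$
Adding the misspecification gives
$$|w_k^\top\phi(s,a)-Q_\pi(s,a)|\le\eta\qquad\text{for all }s\in\mathcal G,\ a\in\mathcal A. \tag{2}$$

**Policy improvement.** For every state $s$,
$$Q_{\tilde\pi_k}(s,\tilde\pi_{k+1}(s))\ge\max\big\{V_{\tilde\pi_k}(s),\ Q_{\tilde\pi_k}(s,\pi^*(s))-4\eta\big\}.$$
On $\mathcal G$ this follows from (2) and the update rule. Outside $\mathcal G$ both policies equal $\pi^*$.

The first lower bound and the policy improvement theorem give $V_{\tilde\pi_{k+1}}(s)\ge Q_{\tilde\pi_k}(s,\tilde\pi_{k+1}(s))$. The second then gives
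$$\|V^*-V_{\tilde\pi_{k+1}}\|_\infty\le\gamma\|V^*-V_{\tilde\pi_k}\|_\infty+4\eta .$$
So $\tilde\pi_H$ has sub-optimality at most $4\eta/(1-\gamma)+\epsilon/2$. Since $\rho\in\mathcal G$, applying (2) to both $\pi_H$ and $\tilde\pi_H$ yields $|V_{\pi_H}(\rho)-V_{\tilde\pi_H}(\rho)|\le2\eta$. The total is at most $7\eta/(1-\gamma)$. ∎

## B PROOF OF THEOREM 2

A *sign vector* or *sign matrix* has independent uniform $\pm1$ entries. We use three standard facts.

- **(F1)** If $g$ is a sign vector and $\|u\|\le t$, then $\Pr(|\langle g,u\rangle|>z)\le2e^{-z^2/(2t^2)}$ and $\mathbb E\,e^{\langle g,u\rangle^2/(4t^2)}\le\sqrt2$.
- **(F2)** If $G$ is a sign matrix with $d$ rows, then $\Pr(\|Gu\|_1\ge d\|u\|/3)\ge1/8$. This follows from Khintchine's inequality $\mathbb E|\langle g,u\rangle|\ge\|u\|/\sqrt2$ and the Paley–Zygmund inequality.
- **(F3)** A $d\times d$ sign matrix has expected operator norm $O(\sqrt d)$.

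For an action set with features $y(a)$, write $h(p)=\max_a|\langle p,y(a)\rangle|$.

### B.1 The Null Run

Suppose that $\|y(a)\|\le U$ for all $a$. Give the planner the one-state MDP with features $\phi(a)=\frac12(1,y(a)/U)$ and constant reward $\frac12$. List the actions that it queries, followed by one sample from its output policy. We call this the *null run*.

Let $T$ bound the number of queries, and let the integer $\Lambda\ge1$ bound the amplification. We require $4\Lambda\epsilon\le1$. All rewards used below are rationals of polynomial length, and the length bound given to the planner is chosen to cover them.

**Lemma 6.** Suppose that $h(\theta)\ge\mu>0$ and $b\ge2/(1-\gamma)+U\|\theta\|/\mu$. With probability at least $1/3$, the null run lists an action with $|\langle\theta,y(a)\rangle|>\mu/(2\Lambda)$.

*Proof.* After changing the sign of $\theta$ if necessary, $\max_a\langle\theta,y(a)\rangle=h(\theta)$. Put $c=2\Lambda\epsilon/h(\theta)$ and define
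$$r_\theta(a)=\tfrac12+c\langle\theta,y(a)\rangle\,\mathbf 1\{|c\langle\theta,y(a)\rangle|>\epsilon\}.$$
These rewards lie in $[0,1]$, and their maximum is $\frac12+2\Lambda\epsilon$. In the MDP with rewards $r_\theta$ we have $Q_\pi=r_\theta+\gamma V_\pi$. So Assumption 1 holds with $w_\pi=(1+2\gamma V_\pi,\,2cU\theta)$, whose norm is at most $b$.

On this MDP, with probability at least $2/3$, the output policy has mean reward at least $\frac12+\Lambda\epsilon$. A sample from such a policy has $r_\theta(a)\ne\frac12$ with probability at least $1/2$. Thus the run lists an action with $r_\theta(a)\ne\frac12$ with probability at least $1/3$. The run is identical to the null run up to and including the first such action, and that action satisfies the claimed inequality. ∎

Put $\tau=2\sqrt{\ln(300B)}$. Call $\theta_1,\dots,\theta_B\in\mathbb R^d$ *spread* if, for every $y\in\mathbb R^d$, fewer than $d$ indices $j$ satisfy $|\langle\theta_j,y\rangle|>\tau\|y\|$.

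**Lemma 7.** Independent sign vectors $\theta_1,\dots,\theta_B$ are spread with probability at least $0.99$. Suppose that $\theta_1,\dots,\theta_B$ are spread, that each satisfies the hypotheses of Lemma 6 with the same $\mu$, and that $B\ge12d(T+1)$. Then, with probability at least $1/4$, the null run lists an action with $\|y(a)\|>\mu/(2\Lambda\tau)$.

*Proof.* If the vectors are not spread, some signed sum of $d$ of them has norm greater than $d\tau$. By (F1), a fixed signed sum $Z$ satisfies $\mathbb E\,e^{\|Z\|^2/(4d)}\le2^{d/2}$. There are at most $(2B)^d$ such sums. So the failure probability is at most $(2\sqrt2Be^{-\tau^2/4})^d\le0.01$.

For the second claim, let $p$ be the probability in question, and draw $j$ uniformly and independently of the null run. An action with $\|y(a)\|\le\mu/(2\Lambda\tau)$ has $|\langle\theta_j,y(a)\rangle|>\mu/(2\Lambda)$ for fewer than $d$ indices $j$. Averaging Lemma 6 over $j$ gives $1/3\le p+(T+1)d/B\le p+1/12$. ∎

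### B.2 The Check

The input is a description of length $\ell$ with features $y_0(a)$. We may assume that $\ell$ is large. Let $y^*$ be a longest feature and $R=\|y^*\|$. With $2d$ greedy calls, compute $R'=\max_a\|y_0(a)\|_\infty\in[R/\sqrt d,R]$. If $R'=0$, return any action.

Draw a $d\times d$ sign matrix $G$ and independent diagonal matrices $\Sigma_1,\dots,\Sigma_B$ with uniform signs. Form the union with actions $(j,a)$ and features $y(j,a)=\Sigma_jGy_0(a)$. Perform the null run with
$$U=d^2R',\qquad\epsilon=\ell^{-2},\qquad b=\frac2{1-\gamma}+3d^2,\qquad B=\ell^{c}.$$
Among the listed pairs $(j,a)$, return the action $a$ with the largest $\|y_0(a)\|$.

We have $T\le\ell^{c_0}\,\mathrm{polylog}(\ell)$ for an integer $c_0$ that does not depend on $c$, and $\Lambda=\tilde O(\beta(d+1)\sqrt d)$. With $c=c_0+2$, both $B\ge12d(T+1)$ and $4\Lambda\epsilon\le1$ hold. The procedure takes polynomial time.

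By (F2) and (F3), with probability at least $1/16$ we have $\|Gy^*\|_1\ge dR/3$ and $\|G\|=O(\sqrt d)$. Condition on such a $G$. The vectors $\theta_j=\Sigma_j\,\mathrm{sign}(Gy^*)$, with $\mathrm{sign}(0)=1$, are independent sign vectors. They satisfy $h(\theta_j)\ge\mu:=dR/3$ and $U\|\theta_j\|/\mu\le3d^2$. By Lemma 7, with constant probability some listed action has
$$\|y_0(a)\|\ge\frac{dR}{6\Lambda\tau\|G\|}=\frac R{\tilde O(\beta(d+1))}.$$
A constant number of repetitions raises the success probability to $2/3$. ∎

## C PROOF OF THEOREM 3

Let $y^*$ be a longest feature, and assume that $R=\|y^*\|>0$. Let $g$ be a sign vector and $\sigma^2=\mathbb E\,h(g)^2$. Probing $p\neq0$ finds a feature of norm at least $h(p)/\|p\|$.

**Lemma 8.** There is a matrix $Y$ with entries bounded by $2^{\mathrm{poly}(\ell)}$ and $S(Y)\le2\sigma\sqrt{2\ln(2eN)}$.

*Proof.* For each $g\in\{\pm1\}^d$, LP duality gives a vector $\xi(g)$ of polynomial bit length such that
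$$\zeta(g):=E^\top\xi(g)-M^\top g\ge0,\qquad f^\top\xi(g)=\max_{x\in P}g^\top Mx .$$
For every $x\in P$ it follows that $x^\top\zeta(g)=f^\top\xi(g)-g^\top Mx\le2h(g)$.

Take $Y=\mathbb E[g\,\xi(g)^\top]$. Since $\mathbb E[gg^\top]=I$, we have $\mathbb E[g\,\zeta(g)^\top]=YE-M$. In other words, $v_i=-\mathbb E[\zeta_i(g)\,g]$.

Let $u_i$ be a unit vector with $\langle u_i,v_i\rangle=\|v_i\|$. Because $x$ and $\zeta(g)$ are nonnegative,
$$\sum_ix_i\|v_i\|=\mathbb E\sum_ix_i\zeta_i(g)\langle-g,u_i\rangle\le2\,\mathbb E\Big[h(g)\max_i|\langle g,u_i\rangle|\Big].$$
By (F1),
$$\mathbb E\max_i\langle g,u_i\rangle^2\le\int_0^\infty\min\{1,2Ne^{-z/2}\}\,dz=2\ln(2eN).$$
The Cauchy–Schwarz inequality completes the proof. ∎

The convex function $S$ can be evaluated to any precision by linear programming, and a nonzero $\hat R_0$ is at least $2^{-\mathrm{poly}(\ell)}$. So the ellipsoid method implements step 2 of Algorithm 2 in polynomial time.

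We have $\sigma^2\ge\mathbb E\langle g,y^*\rangle^2=R^2$, and hence $h(g)^2\le dR^2\le d\sigma^2$. It follows that $\Pr(h(g)^2\ge\sigma^2/2)\ge1/(2d)$. So with probability at least $1-e^{-2}>2/3$, step 1 gives $\hat R_0\ge\sigma/\sqrt{2d}$.

On this event, let $\hat R\ge\hat R_0$ be the norm of the returned feature, and let $S=S(Y)$ for the computed $Y$. By Lemma 8,
$$S\le\big(1+4\sqrt{d\ln(2eN)}\big)\hat R .$$
Step 3 guarantees $h(v_i)\le\hat R\|v_i\|$ for $0\le i\le N$. Applying (1) to the returned feature gives $\|v_0\|\le\hat R+S$. Finally, write $y^*=Mx^*$ with $x^*\in P$. Then
$$R^2=\langle y^*,v_0\rangle+\sum_ix_i^*\langle y^*,v_i\rangle\le\hat R(\hat R+S)+\hat RS\le\big(3+8\sqrt{d\ln(2eN)}\big)\hat R^2\le\alpha\hat R^2 .\qquad∎$$

## D PROOF OF THEOREM 5

Throughout this appendix, $n$ is the number of clauses of a formula and is assumed to be large. We let $q\ge n$ be a prime with $q\le n^{O(1)}$.

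### D.1 A Gap for Sums of Vectors

**Lemma 9.** In randomized time $2^{o(n)}$, a 3SAT formula can be mapped to an instance with $m=q^2$ agents. Agent $i$ has $2^{o(n)}$ actions $a_i$, each with a nonnegative rational vector $\psi_i(a_i)$ of dimension $2^{o(n)}$ and $\ell_1$-norm $q^6$. Write $\psi(a)=\frac1m\sum_i\psi_i(a_i)$. With probability $1-o(1)$:

- if the formula is satisfiable, some joint action has $1/q\le\|\psi(a)\|^2\le2/q$;
- otherwise, every joint action has $\|\psi(a)\|^2\le n/q^2$.

*Proof.* **Step 1: a square array.** By a standard reduction of linear size, assume that each variable occurs in at most three clauses. Let $k=\kappa^{13}$ be the smallest thirteenth power with $k\ge9\lceil\sqrt n\rceil$.

Distribute the clauses among $k$ rows, with at most $\lceil\sqrt n\rceil$ clauses per row. Each variable shares a row with fewer than $k$ other variables. Greedy coloring therefore assigns each variable one of $k$ columns, so that the variables of any row have distinct columns.

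Consider arrays $W\in\mathbb F_q^{k\times k}$, where cell $(i,j)$ holds the variable of row $i$ assigned to column $j$, if there is one. Each row must be Boolean and satisfy its clauses. In each column, cells that hold the same variable must be equal. Padding with zero polynomials, we write these conditions as
$$P_{i,l}(W_{i,\cdot})=0,\qquad P'_{j,l}(W_{\cdot,j})=0\qquad(1\le l\le2k),$$
where all polynomials have degree at most three. This system has a solution exactly when the formula is satisfiable.

**Step 2: polynomial identities.** Index the rows and the columns by the grid $\{0,\dots,\kappa-1\}^{13}\subset\mathbb F_q^{13}$. Let $L_i$ be the Lagrange polynomials of the grid, which have degree at most $13\kappa$. Put $Z(z)=\prod_{c=0}^{\kappa-1}(z-c)$ and $D=52\kappa$.

A *candidate* $F$ is a tuple of polynomials $X_j,X'_i,J_{l,t},J'_{l,t}$ on $\mathbb F_q^{13}$, each of total degree at most $D$. Here $i,j$ range over the grid, $l\le2k$ and $t\le13$, so there are $54k$ polynomials. Write $X=(X_j)_j$ and $X'=(X'_i)_i$, and consider the identities
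$$\begin{aligned}
\sum_jX_j(x)L_j(y)&=\sum_iL_i(x)X'_i(y),\\
\sum_iL_i(x)P_{i,l}(X(x))&=\sum_tZ(x_t)J_{l,t}(x),\\
\sum_jL_j(y)P'_{j,l}(X'(y))&=\sum_tZ(y_t)J'_{l,t}(y).
\end{aligned} \tag{3}$$
Each has degree at most $4D<q$ in $(x,y)$.

If a candidate satisfies (3), then $W_{ij}=X_j(i)=X'_i(j)$ solves the system of Step 1. Conversely, given a solution $W$, take $X_j=\sum_iW_{ij}L_i$ and $X'_i=\sum_jW_{ij}L_j$. The first identity holds. The left sides of the other two have degree at most $D$ and vanish on the grid, so division by the thirteen polynomials $Z(x_t)$, or $Z(y_t)$, provides $J$ and $J'$. Thus some candidate satisfies (3) exactly when the formula is satisfiable.

A candidate has $t_0=54k\binom{D+13}{13}=O(n)$ coefficients. Its restriction to a hyperplane has only $54k\binom{D+12}{12}=O(n^{25/26})$.

**Step 3: the agents.** Draw independent uniform linear hyperplanes $\Pi_i=\ker\lambda_i$ in $\mathbb F_q^{13}$, for $i=1,\dots,m$. An action of agent $i$ is a map $a_i:\Pi_i\to\mathbb F_q^{54k}$ of degree at most $D$ that satisfies (3) for all $x,y\in\Pi_i$. These maps can be enumerated in time $q^{O(n^{25/26})}=2^{o(n)}$. If some agent has no action, the formula is unsatisfiable and the algorithms below reject it immediately.

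Using one coordinate for each pair of a point and a value, define the unit vector
$$\psi_i(a_i)=q^{-6}\sum_{x\in\Pi_i}e_{(x,a_i(x))}.$$
With probability $1-o(1)$, the hyperplanes have two properties.

(i) *Any four of the $\lambda_i$ are linearly independent.* The failure probability is at most $2m^4q^{-10}=2q^{-2}$.

(ii) *If the formula is unsatisfiable, each candidate satisfies (3) on $\Pi_i\times\Pi_i$ for at most $t_0$ agents $i$.* To see this, fix a candidate and an identity that it violates. A uniform hyperplane is the span of twelve uniform vectors conditioned on being independent, an event of probability at least $1/2$. Group these vectors into six pairs. By the Schwartz–Zippel lemma, the identity holds on $\Pi_i\times\Pi_i$ with probability $p\le2(4D/q)^6$. Since $mp\le1/q$, it holds for more than $t_0$ agents with probability at most $q^{-t_0-1}$. A union bound over the $q^{t_0}$ candidates proves (ii).

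**Step 4: the satisfiable case.** Restrict a candidate that satisfies (3) to every hyperplane. By (i), distinct hyperplanes meet in $q^{11}$ points. So $\langle\psi_i,\psi_j\rangle=1/q$ for $i\ne j$, and $\|\psi(a)\|^2=\frac1m+(1-\frac1m)\frac1q\in[1/q,2/q]$.

**Step 5: the unsatisfiable case.** Fix a joint action. Join two agents $i\ne j$ by an edge if $a_i=a_j$ on $\Pi_i\cap\Pi_j$.

*Every clique has at most $t_0$ vertices.* By (ii), it suffices to extend the actions of a clique to one candidate. Number its members $1,2,\dots$, and suppose that $F$ extends $a_1,\dots,a_{t-1}$. On $\Pi_t$, each coordinate of $a_t-F$ vanishes wherever one of $\lambda_1,\dots,\lambda_{t-1}$ does. By (i), these forms are nonzero and pairwise non-proportional on $\Pi_t$. As $D<q$, the coordinate equals $g\prod_{i<t}\lambda_i$ on $\Pi_t$, where $g=0$ or $\deg g\le D-t+1$. Extend $g$ to $\mathbb F_q^{13}$ without raising its degree, and add this product to the corresponding coordinate of $F$. The new candidate extends $a_1,\dots,a_t$.

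*Two non-adjacent agents $i,j$ have at most $D$ common neighbors.* Some coordinate of $a_i-a_j$ is a nonzero polynomial on $\Pi_i\cap\Pi_j$ of degree at most $D$. It is divisible there by $\lambda_l$ for every common neighbor $l$. By (i), these forms are nonzero and pairwise non-proportional on $\Pi_i\cap\Pi_j$, so there are at most $D$ of them. The Schwartz–Zippel lemma, applied to the same polynomial, also gives $\langle\psi_i,\psi_j\rangle\le D/q^2$.

Let $\Delta_l$ be the degree of agent $l$, and let $\Delta$ be the average degree. By Turán's theorem, the neighborhood of $l$ contains at least $\Delta_l^2/t_0-\Delta_l$ ordered pairs of distinct non-adjacent agents. Summing over $l$ and using convexity gives $m(\Delta^2/t_0-\Delta)\le Dm^2$. Hence $\Delta\le t_0+q\sqrt{t_0D}$, and
$$\|\psi(a)\|^2\le\frac1m+\frac{\Delta}{mq}+\frac D{q^2}\le\frac{1+t_0/q+\sqrt{t_0D}+D}{q^2}\le\frac n{q^2}.$$
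The last step uses $t_0=O(n)$, $q\ge n$ and $D=O(n^{1/26})$. ∎

### D.2 The Planning Instance

Put $d=q^2$. Draw a sign matrix $G$ with $d$ rows, and let $\Sigma_1,\dots,\Sigma_B$ be diagonal $\pm1$ matrices independent of $G$, where $B=\mathrm{poly}(q)$. Agent $i$ now chooses a pair $(j_i,a_i)$. The feature of a joint action is
$$y=\frac1m\sum_i\Sigma_{j_i}G\psi_i(a_i)\in\mathbb R^d .$$
These features are additive and have norm at most $q^7$.

**Lemma 10.** If the formula is unsatisfiable, then with probability $1-o(1)$ every joint action has $\|y\|\le n$.

*Proof.* Condition on the conclusion of Lemma 9 and on the $\Sigma_j$, and fix a joint action. Each coordinate of $y$ is the inner product of a row of $G$ with a vector of the form $\frac1m\sum_i\pm\psi_i(a_i)$. Since the $\psi_i$ are nonnegative, this vector has norm at most $\|\psi(a)\|\le\sqrt n/q$. By (F1) and the independence of the rows, $\Pr(\|y\|>n)\le2^{d/2}e^{-nd/4}$. As $m=d$, there are only $e^{o(nd)}$ joint actions, and a union bound finishes the proof. ∎

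Suppose that a planner contradicts part (a) or part (b) of Theorem 5. Choose a prime $q\in[n^{c_1},2n^{c_1}]$, where $c_1$ is a large constant. In the null run we use
$$U=q^8,\qquad\epsilon=\frac1{4q^2},\qquad b=\frac2{1-\gamma}+q^9 ,$$
and assign the constant feature to the first agent. The run takes time $2^{o(n)}$.

All logarithms hidden in the amplification are $o(n)$. So the hidden factor is at most $n^{c_2}$, where $c_2$ does not depend on $c_1$, and we can make it negligible compared with $q^\nu$.

In each part we give a test that accepts satisfiable formulas with probability $\Omega(1)$ and unsatisfiable ones with probability $o(1)$. A constant number of repetitions then contradicts randomized ETH.

### D.3 Proof of Part (a)

For large $c_1$ we may take $\Lambda\le d^{3/4}/n^2$. Efficiency gives a query bound $T=\mathrm{poly}(q)$. Let $B=12d(T+1)$, and draw the $\Sigma_j$ independently and uniformly. Accept if the null run lists an action with $\|y\|>n$. Lemma 10 handles unsatisfiable formulas.

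For a satisfiable formula, take the joint action $a$ of Lemma 9 and put $z=G\psi(a)$. Every $\Sigma_jz$ is a feature. By (F2), with probability at least $1/8$,
$$\|z\|_1\ge\frac d{3\sqrt q}=\frac{d^{3/4}}3=:\mu .$$
Given such a $G$, the vectors $\theta_j=\Sigma_j\,\mathrm{sign}(z)$ are independent sign vectors with $h(\theta_j)\ge\mu$ and $U\|\theta_j\|/\mu\le q^9$. By Lemma 7, with constant probability the null run lists a feature of norm greater than
$$\frac\mu{2\Lambda\tau}\ge\frac{n^2}{6\tau}>n,$$
since $\tau=O(\sqrt{\log n})$. ∎

### D.4 Proof of Part (b)

Let $\Xi$ be a $d\times d$ sign matrix. Take $B=2d$, and let the diagonals of the $\Sigma_j$ be the rows of $\Xi$ and their negatives. Form $q$ copies of the instance of Section D.2, with separate agents and separate coordinates. A joint action has feature $(y_1,\dots,y_q)\in\mathbb R^{q^3}$. For large $c_1$ we may take $\Lambda\le q^2/(18n^3)$.

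Perform the null run. For each block $y_t$ of each listed action, probe the direction $y_t$ in a single copy. Accept if some block, or some feature found by these probes, has norm greater than $n$. Lemma 10 again handles unsatisfiable formulas.

For a satisfiable formula, define $z$ as in Section D.3. By (F1)–(F3), with probability at least $1/8-o(1)$,
$$\|z\|^2\ge\frac{\|z\|_1^2}d\ge\frac q9,\qquad\|z\|_\infty^2\le\frac nq,\qquad\|\Xi\|^2\le nd .$$
Condition on this event. Independently of the run, let $\theta=(\Sigma_{j_1}z,\dots,\Sigma_{j_q}z)$ with independent uniform indices $j_t$. Since $\theta$ is itself a feature, $h(\theta)\ge\|\theta\|^2\ge q^2/9=:\mu$. Also $\|\theta\|^2\le q^2n$, so $U\|\theta\|/\mu\le q^9$. By Lemma 6, with probability at least $1/3$ some listed action has
$$\Big|\sum_{t=1}^q\langle\Sigma_{j_t}z,y_t\rangle\Big|>\frac\mu{2\Lambda}\ge n^3 . \tag{4}$$

Now condition on a run that rejects, and fix a listed action. The terms in (4) are independent and have mean zero. Each $\Sigma_jz$ is a feature of a single copy, and both $y_t$ and the results of probing it have norm at most $n$. So each term is at most $n^2$ in absolute value. Its variance is
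$$\frac1d\|\Xi(z\circ y_t)\|^2\le n\cdot\frac nq\cdot n^2=\frac{n^4}q,$$
where $\circ$ is the coordinatewise product. By Bernstein's inequality, (4) has probability at most $2e^{-n}$.

The list has $2^{o(n)}$ entries, so $1/3\le\Pr(\text{accept})+o(1)$. ∎
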